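# Fitting Degree Distributions with Node Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the parameters of a network's degree distribution can be estimated as accurately with node differential privacy as without it. For a table of independent records, privacy is known to be asymptotically free. We show that for networks with independent degrees this fails when the tail exponent $\alpha$ lies in $(1,2)$, the usual scale-free range, and we determine the loss exactly.

In the configuration model, the optimal asymptotic risk for a regular parametric family is $V_0+m(\epsilon)(V_1-V_0)$. Here $V_0$ is the Cramér–Rao bound, $V_1$ is the same bound when an unknown fraction of the edges has been deleted, and $m(\epsilon)$ is the least mean squared error with which one Gaussian can be reported under *local* privacy. For $\alpha>2$ there is no loss. When nothing is assumed about who is linked to whom, the rate of convergence itself changes. We find the optimal rate for the exponent of a power law, which has transitions at $\alpha=\sqrt2$ and $\alpha=2$.

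## 1 Introduction

One of the first things an analyst does with a network is to fit a model to its degrees. The standard procedure [2] regards the $n$ degrees as an independent sample, for instance from a power law with $\Pr[d\ge k]\asymp k^{-\alpha}$, and maximizes the likelihood. Kasiviswanathan, Nissim, Raskhodnikova and Smith [1] singled out this task as an application of their node-private algorithms, and gave a low-sensitivity extension of the relevant statistic.

If the degrees were rows of a table, privacy would have no first-order cost: Smith [3] showed that private estimators can match the limiting distribution of maximum likelihood. We ask whether this remains true when the same numbers are the degrees of a graph.

The obstacle is that changing one node changes the degrees of all its neighbors. Bounding degrees by $D$ introduces a bias of about $D^{1-\alpha}$ and calls for noise of about $D/n$. Balancing the two gives error $n^{-(\alpha-1)/\alpha}$, which for $\alpha<2$ is polynomially larger than the sampling error $n^{-1/2}$.

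We first consider graphs wired at random given their degrees. Here the rate $n^{-1/2}$ turns out to be achievable for every $\alpha>1$, but the nonprivate constant is not. For every regular family with $1<\alpha<2$ and every fixed $\epsilon>0$, the optimal squared error, scaled by $n$, is
$$V_0+m(\epsilon)\,(V_1-V_0),\qquad\text{where } m(\epsilon)=1-\tfrac2\pi\tanh^2\tfrac\epsilon2\ \text{ for }\epsilon\le1$$
(Theorem 5.1). For a power law fitted above a large cutoff, $V_1/V_0$ approaches $(\alpha+1)^2$. With $\alpha=1.5$ and $\epsilon=1$, privacy then multiplies the asymptotic squared error by about $5.5$. For $\alpha>2$ the optimum is $V_0$.

Two ideas lead to this formula. The first is that deleting the hubs acts on the other degrees as binomial *thinning*, up to an error of $o(n^{-1/2})$. The truncation bias is therefore described by one unknown number, which can be fitted together with the parameters. This gives variance $V_1$ with a vanishing privacy budget. The rest of the budget is spent on one correction, sent through a local randomizer.

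The second idea shows that nothing better is possible. If $\alpha<2$, a single hub can absorb $\Theta(\sqrt n)$ extra edges without looking unusual. The true amount of thinning is then part of one person's data, and any node-private algorithm acts on it as a local randomizer.

We then drop the assumption of random wiring. The optimal error for the exponent of a power law becomes
$$\omega_n(\alpha)=\begin{cases}n^{-1/(\alpha+2)}&1<\alpha\le\sqrt2,\\ n^{-(\alpha-1)/\alpha}&\sqrt2\le\alpha\le2,\\ n^{-1/2}&\alpha\ge2\end{cases}\tag{1}$$
(Theorem 6.1). So balancing bias against noise is optimal above $\sqrt2$ and polynomially suboptimal below it.

All our algorithms are private on every input. The accuracy statements are asymptotic, with $\epsilon$ fixed. Two boundary points remain open: we do not find the constant at $\alpha=2$, and our bounds for (1) differ by a factor $\ln n$ at $\alpha=\sqrt2$.

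### 1.1 Related Work

Differential privacy is due to Dwork *et al.* [4]. Degree bounding for node privacy originates in [1, 6] and was refined in [7, 8, 9]. These works approximate statistics of the given graph. Tan *et al.* [10] estimate power-law exponents under edge privacy, where the sufficient statistics have constant sensitivity. Node-private estimation of the density of an Erdős–Rényi graph is well understood [11, 12, 13], but such graphs have no hubs. We know of no earlier optimal rate or constant for node-private estimation in a heavy-tailed degree model.

Efficiency under local privacy was studied by Steinberger [14], and the closed form of $m(\epsilon)$ follows from a theorem of Kalinin and Steinberger [15]. In their setting every user randomizes their own record. In ours the curator is trusted, and the local constraint emerges from the analysis.

Several ingredients come from elsewhere. That removing hubs resembles removing random edges is familiar from percolation [16, 17]. Stumpf *et al.* [18] observed that thinning does not preserve exact power laws. The ratio $(\alpha+1)^2$ also appears in extreme value theory, between the variances of the generalized Pareto and Hill estimators [19]. Our lower bounds use Le Cam's asymptotic theory [20] and the coupling method for private testing [21].

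**Organization.** Section 2 gives definitions and background. Section 3 shows that truncation acts as thinning, and Section 4 builds the estimator. Section 5 proves the matching lower bound and applies it to power laws and linear queries. Section 6 treats arbitrary wiring.

## 2 Preliminaries

**Notation.** Graphs have node set $[n]$. Until Section 6 they may have loops and parallel edges, and $G^\circ$ is the underlying simple graph of $G$. We write $p_G$ for the degree distribution of $G$, TV for total variation distance, and "whp" for "with probability $1-o(1)$". The symbols $O_P$ and $o_P$ denote bounds in probability.

### 2.1 Node Privacy and Local Randomizers

As in [1], two graphs are *neighbors* if they differ only in edges incident to one node. An algorithm $\mathcal A$ is *$(\epsilon,\delta)$-node-private* if
$$\Pr[\mathcal A(G)\in E]\le e^\epsilon\Pr[\mathcal A(G')\in E]+\delta$$
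for all neighbors $G,G'$ and all events $E$. A randomized map $Q:\mathbb R\to\mathbb R$ is an *$(\epsilon,\delta)$-local randomizer* if this inequality holds for *all* pairs of inputs. We omit $\delta$ when it is zero. Privacy parameters add under adaptive composition.

**Definition 2.1.** For $Z\sim N(0,1)$, let $m(\epsilon)=\inf_Q\mathbb E(Q(Z)-Z)^2$, where $Q$ ranges over $\epsilon$-local randomizers.

Comparing $Q(Z)$ with $Q(0)$ gives $m(\epsilon)\ge e^{-\epsilon}$. Also $1-m(\epsilon)=\sup_Q\operatorname{Var}\mathbb E[Z\mid Q(Z)]$, which is the largest Fisher information about a Gaussian mean that a local randomizer retains. By [15, Theorem 1], it equals $\frac2\pi\tanh^2\frac\epsilon2$ for $\epsilon\le1.04$.

**Lemma 2.1.** *Fix $\epsilon,\eta>0$.*

1. *For some $\epsilon'<\epsilon$ there is an $\epsilon'$-local randomizer $Q$ with $\mathbb E(Q(Z)-Z)^2\le m(\epsilon)+\eta$. Its output is bounded, and its output law is constant on each of finitely many intervals that partition $\mathbb R$.*
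2. *There are $C,\delta>0$ such that every $(\epsilon,\delta)$-local randomizer satisfies $\mathbb E\min\{(Q(Z)-Z)^2,C\}\ge m(\epsilon)-\eta$.*

*Proof.* Clipping the output of any $Q$ to $[-B,B]$ gives mean squared error at most
$$\mathbb E\min\{(Q(Z)-Z)^2,4B^2\}+\mathbb E[4Z^2;|Z|>B].$$
Take $B$ large and $\gamma>0$ small.

For (1), clip a nearly optimal $Q$. Choose a finite partition into intervals such that resampling $Z$ within its interval moves it little in $L^2$, and resample the input in this way. Finally, with probability $\gamma$ replace the input by a fresh Gaussian. The last step lowers the privacy ratio to at most $(1-\gamma)e^\epsilon+\gamma$. Each step increases the error by an arbitrarily small amount.

For (2), let $C=4B^2$. Clip the output, round it to a fine grid of $N$ points, and with probability $\gamma$ replace it by a uniform grid point. The result is $\epsilon$-local if $\delta\le(e^\epsilon-1)\gamma/N$, so its error is at least $m(\epsilon)$. ∎

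### 2.2 Smooth Sensitivity and Naive Truncation

Suppose that $|f(G)-f(G')|\le S(G)\le e^{\epsilon/6}S(G')$ for all neighbors $G,G'$. Then $f(G)+(6S(G)/\epsilon)\cdot\mathrm{Cauchy}(1)$ is $\epsilon$-node-private [5].

Let $T_D(G)$ be $G^\circ$ with all nodes of degree above $D$ deleted. Let $N_k(G)$ count the nodes whose degree in $G^\circ$ lies in $[D-k,D+k+1]$, and put
$$S_D(G)=\max_{k\ge0}e^{-\beta k}\big(1+k+N_k(G)\big).$$

**Lemma 2.2 (Sensitivity of Truncation [1, Proposition 6.1]).** *For neighbors $G,G'$ we have $S_D(G)\le e^\beta S_D(G')$. The graphs $T_D(G)$ and $T_D(G')$ agree after a set of at most $S_D(G)$ nodes is deleted from both.*

Thus the number of nodes of degree above $D$ can be released with $S=S_D$. The number of nodes of a given degree in $T_D(G)$ can be released with $S=4DS_D$.

### 2.3 Assumptions on the Degree Distribution

Given $d=(d_1,\dots,d_n)$ with sum $\ell$, the *configuration model* $\mathrm{CM}(d)$ gives each node $v$ a set of $d_v$ stubs and matches all stubs uniformly at random. If $\ell$ is odd, a dummy stub is added and its edge is discarded. In Sections 3–5, $G\sim\mathrm{CM}(d)$, where the $d_v$ are drawn independently from $p_\theta$ and $\theta$ lies in an open set $\mathcal T\subseteq\mathbb R^r$. We write $\hat p$ for the empirical distribution of $d$.

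For $d\sim p$, let $B_\tau p$ be the law of $\mathrm{Bin}(d,1-\tau)$:
$$(B_\tau p)(j)=\sum_{k\ge j}\tbinom kj(1-\tau)^j\tau^{k-j}p(k).$$
The *score* and the *thinning score* are
$$s_\theta(k)=\nabla_\theta\ln p_\theta(k),\qquad t_\theta(k)=\frac{\partial}{\partial\tau}\ln(B_\tau p_\theta)(k)\Big|_{\tau=0}=\frac{(k+1)p_\theta(k+1)}{p_\theta(k)}-k.$$

**Assumption 2.1 (Regular Family).**

1. Each $p_\theta(k)$, $k\ge0$, is positive and continuously differentiable in $\theta$. For some $K_0$, the values $p_\theta(0),\dots,p_\theta(K_0)$ determine $\theta$.
2. For a continuous function $\alpha(\theta)>1$ we have $\Pr_\theta[d\ge k]\asymp k^{-\alpha(\theta)}$, and $t_\theta$ is bounded. Both conditions hold uniformly on compact subsets of $\mathcal T$.
3. The second moment matrix of $(s_\theta,t_\theta)$ under $p_\theta$, written $J=\begin{pmatrix}I&b\\ b^\top&\mathbb E t^2\end{pmatrix}$, is finite, continuous and nonsingular.

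The main example is the *power law with cutoff $x\ge1$* [2]. Its parameters are $\alpha>1$ and the positive probabilities $p(0),\dots,p(x-1)$, and $p(k)\propto k^{-\alpha-1}$ for $k\ge x$. For these $k$,
$$t(k)=k\big((1+1/k)^{-\alpha}-1\big),$$
which is bounded and strictly decreasing. So $1$, $\ln k$ and $t(k)$ are linearly independent on $\{k\ge x\}$, and the family is regular.

In any regular family, $(k+1)(p(k+1)-p(k))=(t(k)-1)p(k)$. Summing over $k\ge h$ shows that the degree of a hub has a flat distribution. Namely, if $d\sim p$ is conditioned on $d\ge h$, then
$$\max_k\Pr[d=k]=O(1/h)\quad\text{and}\quad\mathrm{TV}(d,\,d+j)=O(|j|/h).\tag{2}$$

### 2.4 Asymptotic Risk

We estimate $\nu^\top\theta$ for a fixed $\nu\in\mathbb R^r$, and measure accuracy by the usual local minimax risk:
$$\mathrm{Risk}(\mathcal A,\theta)=\lim_{L\to\infty}\ \limsup_{n\to\infty}\ \sup_{\|\theta'-\theta\|\le L/\sqrt n}\mathbb E_{\theta'}\min\{n(\mathcal A(G)-\nu^\top\theta')^2,L\}.$$
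Define
$$V_0=\nu^\top I^{-1}\nu,\qquad V_1=(\nu,0)^\top J^{-1}(\nu,0)=V_0+(\nu^\top I^{-1}b)^2\,(J^{-1})_{r+1,r+1}.\tag{3}$$
The last equality is block inversion. Without privacy, the optimal risk is $V_0$.

**Fact 2.1 (Local Asymptotic Normality [20, Chapters 6–7 and Lemma 25.14]).** *Suppose $\sqrt n(\sqrt{q_n}-\sqrt p)\to\frac12g\sqrt p$ in $\ell_2$. Then $\mathbb E_pg=0$, the laws $q_n^{\otimes n}$ and $p^{\otimes n}$ are mutually contiguous, and their log likelihood ratio is*
$$n^{-1/2}\textstyle\sum_ig(X_i)-\frac12\mathbb E_pg^2+o_P(1).$$
*For every centered, possibly vector-valued $f\in L^2(p)$, the sum $n^{-1/2}\sum_if(X_i)$ converges under $q_n^{\otimes n}$ to $N(\mathbb E_p[fg],\mathbb E_p[ff^\top])$.*

By [20, Lemma 7.6], the hypothesis holds for $q_n=p_{\theta+u/\sqrt n}$ with $g=u^\top s_\theta$.

## 3 Truncation as Thinning

The first stage of our estimator is the randomized truncation of [1], run with a threshold just below $\sqrt n$. The threshold does not depend on $\alpha$.

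---
**Algorithm 1** Releasing the Low Degrees

---
**Input:** an integer $K$ and a graph $G$ on $n$ nodes.

1. Let $D_0=\lceil\sqrt n/\ln^3n\rceil$ and $\beta=1/(6\ln n)$. Choose $D$ uniformly from $\{D_0+1,\dots,2D_0\}$.
2. For $j=0,\dots,K$, let $f_j$ be the number of nodes of degree $j$ in $T_D(G)$.
3. **Return** $Y_j=\big(f_j+24DS_D(G)\ln n\cdot\mathrm{Cauchy}(1)\big)/n$ for $j=0,\dots,K$, with independent noise.

---

**Lemma 3.1 (Thinning Lemma).** *Algorithm 1 is $\frac{K+1}{\ln n}$-node-private. Suppose the true parameter is $\theta_n\to\theta\in\mathcal T$, and let $1<\alpha'<\alpha(\theta)$. There is a random $\tau=O_P(D_0^{1-\alpha'})$ such that, on coordinates $0,\dots,K$,*
$$Y=B_\tau p_{\theta_n}+(\hat p-p_{\theta_n})+o_P(n^{-1/2}).$$

*Proof.* Privacy follows from Section 2.2.

*Noise.* Let $k^*=\lceil6\ln^2n\rceil$. Then $S_D\le2+6\ln n+N_{k^*}$. Averaging over $D$,
$$\mathbb EN_{k^*}\le n\Pr[d\ge D_0-k^*]\cdot(2k^*+2)/D_0=o(1).$$
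So the noise added to $f_j$ is $O_P(D_0\ln^2n)=o_P(\sqrt n)$.

*Heavy nodes.* Put $M=\ln^2n$. Call $v$ *light* if $d_v\le M$, *heavy* otherwise, and a *leaf* if $d_v=1$. For some constant $c>0$, whp $\ell\asymp n$, there are at least $5c\ell$ leaves, and $\max_vd_v\le n^{1/\alpha'}$. Condition on such a sequence $d$.

Expose the partners of the stubs of a heavy node $u$ one at a time. There are at least $d_u/2$ exposures, and each hits a leaf with conditional probability at least $4c$. So $u$ has at least $cd_u$ leaf neighbors, except with probability $e^{-cd_u/4}$. Whp this holds for all heavy nodes.

Light nodes are never deleted. Hence every surviving heavy node has degree above $K$ in $T_D(G)$, and the $f_j$ count only light nodes. Moreover, every surviving node has $d_u\le2D_0/c$.

*A symmetric deletion rule.* For heavy $u$, let $\tilde d_u$ be the number of its stubs matched to light nodes, plus its number of distinct heavy neighbors other than itself. Let $\tilde H=\{u:\tilde d_u>D\}$, and let $H\subseteq\tilde H$ be the set that $T_D$ deletes.

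Let $X$ count the loops at light nodes, together with the pairs of parallel edges joining a light node to a node with $d_u\le2D_0/c$. Then
$$\mathbb EX=O(M)+O\big((M\ell)(D_0\ell)/\ell^2\big)=O(MD_0)=o(\sqrt n).$$
Over the heavy nodes with $d_u\le2D_0/c$, the gaps $\tilde d_u-\deg_u(G^\circ)$ sum to at most $X$. Averaging over $D$, the set $\tilde H\setminus H$ has expected size at most $X/D_0$, and so expected total degree at most $2X/c$.

For light $v$, let $e_v$ count its stubs that are not matched to $\tilde H$. This equals the degree of $v$ in $T_D(G)$ unless $v$ is adjacent to $\tilde H\setminus H$, contributes to $X$, or is matched to the dummy. Therefore
$$f_j=\#\{v\text{ light}:e_v=j\}+o_P(\sqrt n).$$

*Thinning.* Permuting the light stubs preserves the law of the matching and leaves $\tilde H$ unchanged. So, given their number $W$, the light stubs matched to $\tilde H$ form a uniformly random subset. Let $\tau$ be $W$ divided by the number of light stubs. Since $W\le\sum_ud_u\mathbf 1[d_u>D_0]$, we have $\tau=O_P(D_0^{1-\alpha'})$.

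Given $W$, couple this subset with one that contains each light stub independently with probability $\tau$, so that one contains the other. They differ in $O_P(\sqrt W)=o_P(\sqrt n)$ stubs. Under independent deletion, the number of light nodes left with $j$ stubs has variance at most $\sum_{v\text{ light}}\tau d_v=W=o_P(n)$. Its mean is $n(B_\tau\hat p)(j)$, up to the contribution of heavy nodes. For $\tau\le\frac12$ that contribution is at most $n\Pr[\mathrm{Bin}(\lfloor M\rfloor,\frac12)\le K]=o(1)$. Hence $Y=B_\tau\hat p+o_P(n^{-1/2})$.

Finally, let $\mu=\hat p-p_{\theta_n}$. For $\tau\le\frac12$,
$$|(B_\tau\mu-\mu)(j)|\le\tau\Big(j|\mu(j)|+\sum_{k>j}\tbinom kj2^{j+1-k}|\mu(k)|\Big).$$
This is $o_P(n^{-1/2})$, because $\mathbb E|\mu(k)|\le n^{-1/2}$ for every $k$. ∎

## 4 An Optimal Estimator

We use two linear queries supported on $\{0,\dots,K\}$. Let $\phi_\theta$ minimize $\operatorname{Var}_\theta\phi$ subject to $\mathbb E_\theta[\phi s]=\nu$. Let $\psi_\theta$ solve the same problem with the added constraint $\mathbb E_\theta[\psi t]=0$, which makes it insensitive to thinning to first order. Put $\sigma_\theta^2=\operatorname{Var}_\theta(\phi_\theta-\psi_\theta)$.

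**Lemma 4.1.** *Let $\mathcal T_0\subset\mathcal T$ be compact. For large $K$, the functions $\phi_\theta,\psi_\theta$ exist and are continuous on $\mathcal T_0$, and $\operatorname{Cov}_\theta(\phi_\theta,\phi_\theta-\psi_\theta)=0$. As $K\to\infty$, we have $\operatorname{Var}\phi_\theta\to V_0$ and $\sigma_\theta^2\to V_1-V_0$ uniformly on $\mathcal T_0$.*

*Proof.* Since $J$ is nonsingular, finitely many of the vectors $(s(k),t(k))$ span $\mathbb R^{r+1}$. By compactness, one $K$ suffices for all of $\mathcal T_0$. The constraints then have full rank, and the variance is positive definite on functions supported on $\{0,\dots,K\}$. So the minimizers are unique and continuous. The covariance vanishes because $\psi-\phi$ is a feasible direction in the first problem.

Without the support restriction, the minimizers are $\nu^\top I^{-1}s$ and $(\nu,0)^\top J^{-1}(s,t)$, with variances $V_0$ and $V_1$. Truncate them and repair the constraints by a vanishing correction. This shows $\operatorname{Var}\phi\downarrow V_0$ and $\operatorname{Var}\psi\downarrow V_1$, and Dini's theorem gives uniformity. Finally, $\sigma^2=\operatorname{Var}\psi-\operatorname{Var}\phi$. ∎

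Write $q(\theta,\tau)$ for coordinates $0,\dots,K$ of $B_\tau p_\theta$.

---
**Algorithm 2** $\epsilon$-Node-Private Estimator of $\nu^\top\theta$

---
**Input:** $\mathcal T_0$, a large $K\ge K_0$, a randomizer $Q$ from Lemma 2.1(1), and a graph $G$.

1. Obtain $Y$ from Algorithm 1.
2. Let $(\bar\theta,\bar\tau)$ minimize $\|Y-q(\theta,\tau)\|$ over a $\frac1n$-net of $\mathcal T_0\times[0,1/\ln n]$. Evaluate $\phi,\psi,\sigma$ at $\bar\theta$.
3. If $\alpha(\bar\theta)>2$, **return** $\nu^\top\bar\theta+\langle\phi,Y-p_{\bar\theta}\rangle$.
4. Let $y_0=\nu^\top\bar\theta+\langle\phi,p_G-p_{\bar\theta}\rangle$ and $y_1=\nu^\top\bar\theta+\langle\psi,Y-q(\bar\theta,\bar\tau)\rangle$.
5. **Return** $y_1+\frac\sigma{\sqrt n}\,Q\big(\sqrt n(y_0-y_1)/\sigma\big)$, or $y_1$ if $\sigma=0$.

---

**Theorem 4.1 (Estimating Parameters Privately).** *Fix a regular family, a compact $\mathcal T_0\subset\mathcal T$, and $\epsilon,\eta>0$. For suitable $K$ and $Q$, Algorithm 2 is $\epsilon$-node-private for all large $n$. At every interior point $\theta$ of $\mathcal T_0$, its risk is at most $V_0+\eta$ if $\alpha(\theta)>2$, and at most $V_0+m(\epsilon)(V_1-V_0)+\eta$ if $\alpha(\theta)<2$.*

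*Proof.* After Step 1, the graph affects the output only through the input of $Q$. So the privacy parameter is $(K+1)/\ln n+\epsilon'$, which is at most $\epsilon$ for large $n$.

Let the true parameter be $\theta_n\to\theta$, and take $\tau$ from Lemma 3.1. Whp $\tau\le1/\ln n$. Since $Y-q(\theta_n,\tau)=O_P(n^{-1/2})$, Step 2 gives
$$q(\bar\theta,\bar\tau)-q(\theta_n,\tau)=O_P(n^{-1/2}).$$
By identifiability and compactness, $\bar\theta\to\theta$ in probability. The map $q$ is continuously differentiable. Its Jacobian at $(\theta,0)$ has rows $p_\theta(k)(s(k),t(k))$ for $k\le K$, so it has full column rank. Hence $(\bar\theta,\bar\tau)-(\theta_n,\tau)=O_P(n^{-1/2})$.

Now expand to first order, and use Lemma 3.1 and the constraints on $\phi$ and $\psi$:
$$y_0-\nu^\top\theta_n=\langle\phi_\theta,\hat p-p_{\theta_n}\rangle+o_P(n^{-1/2}),\qquad y_1-\nu^\top\theta_n=\langle\psi_\theta,\hat p-p_{\theta_n}\rangle+o_P(n^{-1/2}).$$
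By the central limit theorem and Lemma 4.1,
$$\sqrt n\,(y_0-\nu^\top\theta_n,\ y_0-y_1)\Rightarrow(W,\ \sigma_\theta Z),$$
where $W\sim N(0,\operatorname{Var}\phi_\theta)$ and $Z\sim N(0,1)$ are independent.

If $\alpha(\theta)<2$, Step 5 is reached whp. Since $Q$ is bounded and piecewise constant in law, the scaled error converges in law to $W+\sigma_\theta(Q(Z)-Z)$. The second moment of this limit is $\operatorname{Var}\phi_\theta+\sigma_\theta^2\,\mathbb E(Q(Z)-Z)^2$.

If $\alpha(\theta)>2$, take $\alpha'>2$ in Lemma 3.1. Then $\tau=o_P(n^{-1/2})$, so Step 3 returns $y_0+o_P(n^{-1/2})$, and the limit is $W$.

These limits hold along every sequence $\theta_n\to\theta$, so their second moments bound the risk. Lemmas 2.1 and 4.1 complete the proof. ∎

## 5 A Matching Lower Bound

Fix $\theta$ and write $p=p_\theta$. For $u\in\mathbb R^r$ and $a>0$, put
$$\theta_n=\theta+u/\sqrt n,\qquad\tau=a/\sqrt n.$$

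### 5.1 Samples with Unknown Thinning

**Lemma 5.1.** *The laws $q_n=B_\tau p_{\theta_n}$ satisfy the hypothesis of Fact 2.1 with $g=u^\top s+at$. Moreover, if $d_v\sim p_{\theta_n}$ and $e_v\sim\mathrm{Bin}(d_v,1-\tau)$, independently over $v$, then $n^{-1/2}\sum_v(s(e_v)-s(d_v))\to ab$ in probability.*

*Proof.* Write $1-\tau=e^{-y}$. Differentiating generating functions gives $\partial_yB_\tau p_{\theta_n}=B_\tau(t_{\theta_n}p_{\theta_n})$. In absolute value this is at most $\|t_{\theta_n}\|_\infty B_\tau p_{\theta_n}$. Hence $q_n=p_{\theta_n}(1+g_n/\sqrt n)$ with $g_n$ uniformly bounded. The formula for $B_\tau$ shows that $g_n\to at$ pointwise. By dominated convergence,
$$\sqrt n(\sqrt{q_n}-\sqrt{p_{\theta_n}})\to\tfrac12at\sqrt p\quad\text{in }\ell_2.$$
Adding $\sqrt n(\sqrt{p_{\theta_n}}-\sqrt p)\to\frac12u^\top s\sqrt p$ proves the first claim.

For finitely supported $f$, the sum $n^{-1/2}\sum_v(f(e_v)-f(d_v))$ has mean tending to $a\mathbb E[ft]$ and variance $O(\tau)$. Each coordinate of $s$ can be written as $f-\mathbb Ef+f'$, with $f$ finitely supported and $f'$ centered and arbitrarily small in $L^2(p)$. By Fact 2.1, the normalized sums of $f'(d_v)$ and of $f'(e_v)$ have Gaussian limits with arbitrarily small mean and variance. The second claim follows. ∎

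The next lemma is a standard form of the Bernstein–von Mises theorem.

**Lemma 5.2.** *Suppose that, for each $w\in[0,\infty)^k$, the laws $q_{n,w}$ satisfy the hypothesis of Fact 2.1 with score $w^\top g$, where $\Sigma=\mathbb E_p[gg^\top]$ is nonsingular. Draw $w$ uniformly from $[0,L]^k$, and then draw $X_1,\dots,X_n$ independently from $q_{n,w}$. Let $\Delta=n^{-1/2}\sum_ig(X_i)$. The expected TV distance between the posterior of $w$ and $N(\Sigma^{-1}\Delta,\Sigma^{-1})$ is at most $\gamma(L)+o(1)$, where $\gamma(L)\to0$ as $L\to\infty$.*

*Proof.* By contiguity, the likelihood ratios are uniformly integrable for each $w$. So on $\{\|\Delta\|\le C\}$ they differ from $\exp(w^\top\Delta-\frac12w^\top\Sigma w)$ by $o(1)$ in $L^1(p^{\otimes n})$. Average over $w$ and use the tightness of $\Delta$. It follows that the posterior is within expected distance $o(1)$ of the stated Gaussian conditioned on the cube.

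Given $w$, we have $\Sigma^{-1}\Delta\Rightarrow N(w,\Sigma^{-1})$. So the expected Gaussian mass outside the cube tends to
$$\gamma(L)=\Pr\big[w+N(0,2\Sigma^{-1})\notin[0,L]^k\big],$$
which vanishes as $L\to\infty$. ∎

### 5.2 Hiding the Thinning in One Node

Assume $\alpha(\theta)<2$. Fix $\kappa$ with $\frac12<\kappa<\min\{\frac34,1/\alpha(\theta)\}$, and let $h=\lceil n^\kappa\rceil$. For a sequence $d$, let $z(d)$ be the first index with $d_z\ge h$, or $1$ if there is none.

**Definition 5.1 (Ghost Construction).** Draw $d\sim p_{\theta_n}^{\otimes n}$ and put $z=z(d)$. Add a *ghost* node with $U\sim\mathrm{Bin}(\ell-d_z,\tau)$ stubs, and run the configuration model on all $n+1$ nodes. Obtain $G^+$ by merging the ghost into $z$, and $G^-$ by deleting the ghost. Let $e_v$ be $d_v$ minus the number of edges between $v$ and the ghost.

**Lemma 5.3.** *For each fixed $(u,a)$, the following hold up to $o(1)$ in total variation.*

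1. *$G^+$ is distributed as the model graph with parameter $\theta_n$.*
2. *$(d,e,G^-,z)$ is distributed as follows: $d\sim p_{\theta_n}^{\otimes n}$; the $e_v\sim\mathrm{Bin}(d_v,1-\tau)$ are independent given $d$; then $G^-\sim\mathrm{CM}(e)$ and $z=z(e)$.*

*Proof.* Since $\kappa<1/\alpha(\theta)$, whp some degree is at least $h$. On this event, given $z$ and the other degrees, $d_z$ has law $p_{\theta_n}$ conditioned on $[h,\infty)$ and is independent of $U$. Also $\mathbb EU=O(\sqrt n)=o(h)$. By (2), adding $U$ to $d_z$ changes the law of $d$ by $o(1)$. The graph $G^+$ is exactly the configuration model of the enlarged sequence, which proves (1).

By (2) again, whp $e_z\ge d_z-U\ge h$. Since $e\le d$, it follows that $z(e)=z$. Given the pairing of the ghost's stubs, the remaining matching is uniform, so $G^-\sim\mathrm{CM}(e)$. The real stubs matched to the ghost form a uniformly random subset given their number $U'$. It therefore suffices to show that, given $d$, the law of $U'$ is close to $\mathrm{Bin}(\ell,\tau)$.

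Whp the ghost is not matched to the dummy, and then $U'=U-2\Lambda$, where $\Lambda$ counts the ghost's loops. Let $N$ be the total number of stubs. Given $d$ and $U$, the $j$-th factorial moment of $\Lambda$ is
$$\frac{U(U-1)\cdots(U-2j+1)}{2^j(N-1)(N-3)\cdots(N-2j+1)}.$$
This tends to $(a^2\mathbb E_p[d]/2)^j$ in probability. So, up to $o(1)$ in TV, $\Lambda$ is a Poisson variable independent of $(d,U)$.

Given $d$, the law of $U$ is unimodal, with atoms of size $O(n^{-1/4})$ whp. So an independent shift of size $o_P(n^{1/4})$ changes it by $o(1)$. This applies to the shift $-2\Lambda$. It also applies to the shift $\mathrm{Bin}(d_z,\tau)=O_P(n^{\kappa-1/2})$, which turns $U$ into $\mathrm{Bin}(\ell,\tau)$. ∎

### 5.3 The Exact Cost of Node Privacy

**Theorem 5.1 (Optimal Asymptotic Risk).** *For every regular family, every $\epsilon>0$ and every $\theta$ with $\alpha(\theta)\ne2$,*
$$\inf_{\mathcal A\ \epsilon\text{-node-private}}\mathrm{Risk}(\mathcal A,\theta)=\begin{cases}V_0&\text{if }\alpha(\theta)>2,\\ V_0+m(\epsilon)(V_1-V_0)&\text{if }\alpha(\theta)<2.\end{cases}$$
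*The lower bound also holds for $(\epsilon,\delta_n)$-node privacy with any $\delta_n\to0$, and with $\liminf$ in the definition of risk.*

*Proof.* Theorem 4.1 gives the upper bounds. The lower bound $V_0$ holds without privacy, by the local asymptotic minimax theorem [20, Theorem 8.11]. So assume that $\alpha(\theta)<2$ and $\sigma^2:=V_1-V_0>0$.

Fix $\eta>0$ and take $C$ from Lemma 2.1(2). Let $W\sim N(0,V_0)$. The function $y\mapsto\mathbb E\min\{(y+W)^2,M\}$ is nondecreasing in $|y|$. As $M\to\infty$ it increases to $V_0+y^2$, uniformly on compact sets. So we can fix $M$ such that
$$\mathbb E\min\{(y+W)^2,M\}\ge V_0+\min\{y^2,\sigma^2C\}-\eta\quad\text{for all }y.\tag{4}$$

Draw $(u,a)$ uniformly from $[0,L]^{r+1}$, run the ghost construction, and put $A=\sqrt n(\mathcal A(G^+)-\nu^\top\theta)$. Lemmas 5.1 and 5.3 remain valid after averaging over $(u,a)$, by dominated convergence. By Lemma 5.3(1), the risk is at least
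$$\liminf_n\mathbb E\min\{(A-\nu^\top u)^2,M\}.$$

*Sampling error.* Let $\hat u=\nu^\top I^{-1}n^{-1/2}\sum_vs(d_v)$. Given $d$, the variables $A$ and $u$ are independent. By Lemma 5.2, the posterior of $\nu^\top u$ given $d$ is close to $N(\hat u,V_0)$. So (4) gives
$$\mathbb E\min\{(A-\nu^\top u)^2,M\}\ge V_0+\mathbb E\min\{(A-\hat u)^2,\sigma^2C\}-\eta-M\gamma(L)-o(1).\tag{5}$$

*Privacy error.* Let $R=(e,G^-,z)$. In the law of Lemma 5.3(2), $R$ is generated from $e$ without reference to $(u,a)$. By Lemmas 5.1 and 5.2, the posterior of $a$ given $R$ is therefore within expected distance $\gamma(L)+o(1)$ of a Gaussian. Its variance is $(J^{-1})_{r+1,r+1}$, and its mean is a function of $e$. Lemma 5.1 also gives
$$\hat u=\nu^\top I^{-1}n^{-1/2}\sum_vs(e_v)-(\nu^\top I^{-1}b)\,a+o_P(1).$$
By (3), we can write $\hat u=F(e)+\sigma Z+o_P(1)$ for some function $F$. Here, for each $R$, the variable $Z$ is an invertible affine function of $a$, and its posterior is within expected distance $\gamma(L)+o(1)$ of $N(0,1)$.

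Now fix $R$. Every possible $G^+$ arises from $G^-$ by adding edges at $z$, so any two of them are neighbors. For each $a$, the conditional law of the output is a mixture of the laws of $\mathcal A$ on these graphs. Hence
$$Z\longmapsto(A-F(e))/\sigma$$
is an $(\epsilon,\delta_n)$-local randomizer. On inputs outside the range of $Z$, we define it by running $\mathcal A$ on $G^-$. Lemma 2.1(2) now gives
$$\mathbb E\min\{(A-\hat u)^2,\sigma^2C\}\ge\sigma^2\big(m(\epsilon)-\eta-C\gamma(L)\big)-o(1).$$
Substitute this into (5). Let $n\to\infty$, then $L\to\infty$, then $\eta\to0$. ∎

By (3), the excess risk is a quadratic form of rank at most one in $\nu$. However many parameters the model has, privacy costs at most one degree of freedom.

**Simple graphs.** The loss is not caused by parallel edges. Since $G\mapsto G^\circ$ preserves neighbors, the lower bound applies to algorithms that receive only $G^\circ$. For $\alpha>4/3$ the upper bound applies to them too. Indeed, Algorithm 2 uses multiplicities only in $y_0$, and whp heavy nodes have degree above $K$ in both graphs. For $\frac43<\alpha'<\min\{\alpha,2\}$, the number of light nodes with a loop or a parallel edge is
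$$O_P\Big(\ln^2n\cdot\sum_vd_v^2/\ell\Big)=O_P(n^{2/\alpha'-1}\ln^2n)=o_P(\sqrt n).$$

### 5.4 Applications

**Corollary 5.1 (Power-Law Exponents).** *For the exponent $\alpha\in(1,2)$ of a power law with cutoff $x$, node privacy multiplies the optimal risk by*
$$1+m(\epsilon)\frac{\rho^2}{1-\rho^2}>1,$$
*where $\rho$ is the correlation of $\ln d$ and $t(d)$ given $d\ge x$. As $x\to\infty$, this factor tends to $1+m(\epsilon)\,\alpha(\alpha+2)$.*

*Proof.* The scores of $p(0),\dots,p(x-1)$ span the centered functions that are constant on $\{k\ge x\}$. Projecting them out gives $V_1=V_0/(1-\rho^2)$. Both $\ln k$ and $t(k)$ are strictly monotone on this set, so $\rho\ne0$.

Given $d\ge x$, as $x\to\infty$ the ratio $d/x$ converges to a variable $\Pi$ with $\Pr[\Pi>y]=y^{-\alpha}$ for $y\ge1$. Jointly, $x(t(d)+\alpha)$ converges to $\alpha(\alpha+1)/(2\Pi)$. Second moments converge, because $x(t(d)+\alpha)$ is bounded and $\ln(d/x)$ has exponential tails. Now
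$$\operatorname{Var}\ln\Pi=\frac1{\alpha^2},\qquad\operatorname{Var}\frac1\Pi=\frac{\alpha}{(\alpha+2)(\alpha+1)^2},\qquad\operatorname{Cov}\Big(\ln\Pi,\frac1\Pi\Big)=-\frac1{(\alpha+1)^2}.$$
Hence $\rho^2\to\alpha(\alpha+2)/(\alpha+1)^2$. ∎

Without a parametric model, the loss is unbounded.

**Corollary 5.2 (Linear Queries).** *Let $p$ be a power law with $\alpha<2$, and let $f$ be finitely supported with $\mathbb E_p[ft]\ne0$. For every fixed $\epsilon$ and every $\epsilon$-node-private $\mathcal A$,*
$$\sup_{p'}\ n\,\mathbb E_{p'}\big(\mathcal A(G)-\langle f,p'\rangle\big)^2\to\infty.$$
*Here $p'$ ranges over the distributions in any fixed TV neighborhood of $p$ for which $p'/p$ is eventually constant.*

*Proof.* Let $s\ne0$ be centered and eventually constant. Since $t$ is not eventually constant, $p(1+\theta s)$ is a regular family near $\theta=0$. For this family and this query,
$$V_1=\frac{\mathbb E[fs]^2}{\mathbb Es^2-\mathbb E[st]^2/\mathbb Et^2}.$$
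This tends to infinity as $s\to t$ in $L^2(p)$. By Theorem 5.1, the risk is at least $m(\epsilon)V_1$. ∎

## 6 Arbitrary Wiring

In this section graphs are simple, and the $d_v$ are drawn independently from a power law with cutoff $x$. A graph *realizes* $d$ if $\sum_v|\deg_v-d_v|\le1$, where the slack allows for parity. A *wiring rule* is any randomized map from sequences to graphs that realizes $d$ whenever this is possible. The algorithm does not know the rule. Without privacy the rule is irrelevant, and the optimal error is $n^{-1/2}$.

The following lemma and the law of large numbers show that $d$ is realizable whp.

**Lemma 6.1.** *Suppose a sequence has even sum, has $N\ge2M^2+2M$ entries equal to $1$, and its entries above $M$ sum to at most $N/2$. Then it is the degree sequence of a simple graph.*

*Proof.* Give each node of degree above $M$ its own leaves. What remains has even sum, entries at most $M$, and at least $M^2+M$ positive entries. The $k$-th Erdős–Gallai inequality holds for $k>M$ because $kM\le k(k-1)$. For $k\le M$, its left side is at most $M^2$ and its right side is at least $M^2$. ∎

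### 6.1 Algorithm for Estimating the Exponent

For nondecreasing concave $f\ge0$ with bounded slope, the flow-based extension [1, Proposition 4.1] of $\sum_vf(\deg_v)$ at threshold $D$ has sensitivity $O(D)$. Its value lies between the value of the query on any subgraph of maximum degree at most $D$ and the value on $G$. So its bias is $O(\sum_v(\deg_v-D)_+)=O_P(nD^{1-\alpha})$.

Apply this, with Laplace noise, to $f(k)=\min\{k,j\}$ for $j=x-1,\dots,x+2$. Second differences in $j$ give estimates $\hat n_x,\hat n_{x+1}$ of the numbers of nodes of degrees $x$ and $x+1$. Then
$$\mathrm{Low}(D):=\frac{\ln(\hat n_x/\hat n_{x+1})}{\ln(1+1/x)}-1=\alpha+O_P\big(n^{-1/2}+D/n+D^{1-\alpha}\big).\tag{6}$$
For small $\alpha$ it is better to look at large degrees, where one extra edge matters little.

---
**Algorithm 3** $\epsilon$-Node-Private Estimator of $\alpha$ under Arbitrary Wiring

---
**Input:** $\epsilon$, $x$, and a simple graph $G$. Each step that is executed uses budget $\epsilon/2$.

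1. Let $\bar\alpha=\max\{1,\mathrm{Low}(\lceil\sqrt n\rceil)\}$.
2. If $\bar\alpha\ge\sqrt2$, **return** $\mathrm{Low}(\lceil n^{1/\bar\alpha}\rceil)$.
3. Otherwise let $X$ be the least power of two above $n^{1/(\bar\alpha+2)}$. Release the numbers of nodes of degree above $X$ and above $2X$ using Lemma 2.2. **Return** the base-2 logarithm of their ratio.

---

Any undefined expression is replaced by $1$.

**Lemma 6.2.** *For all parameters $\theta_n\to\theta\in\mathcal T$ with exponents $\alpha_n$, and all wiring rules, Algorithm 3 has error $O_P(\omega_n(\alpha_n))$.*

*Proof.* By (6), $\bar\alpha-\alpha_n=o_P(1/\ln n)$. So replacing $\bar\alpha$ by $\alpha_n$ changes each power of $n$ involved by a factor $1+o_P(1)$. In particular, Step 2 has error $O_P(n^{-1/2}+n^{1/\alpha_n-1})$.

In Step 3, whp $X$ takes one of two fixed values, so we may treat it as deterministic, with $nX^{-\alpha_n}\asymp X^2$. Both counts have mean $\Theta(X^2)$ and standard deviation $O(X)$. The ratio of their means is $2^{\alpha_n}(1+O(1/X))$.

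For $k\le X/2$ we have $\mathbb EN_k=O((k+1)X)$. Hence
$$\mathbb ES_X\le\sum_ke^{-\beta k}(1+k+\mathbb EN_k)=O(X),$$
and likewise for $S_{2X}$. So Step 3 has error $O_P(1/X)$. Finally, $\frac1{\alpha+2}>\frac{\alpha-1}\alpha$ exactly when $\alpha<\sqrt2$. ∎

### 6.2 Optimality

**Lemma 6.3.** *Let $p$ be a power law with $\alpha\in(1,2)$, and let $c>0$ be a small constant. Put $\xi=c\,\omega_n(\alpha)$ if $\alpha\ne\sqrt2$, and $\xi=c\,\omega_n(\alpha)/\ln n$ if $\alpha=\sqrt2$. There are power laws $p'\to p$ with exponent $\alpha+\xi$, and wiring rules for $p$ and $p'$, whose graphs can be coupled to be neighbors with probability at least $1/2$ for large $n$.*

*Proof.* Implicit constants do not depend on $c$. Let $X=\lceil n^{1/(\alpha+2)}\rceil$. Put $k_0=X$ if $\alpha<\sqrt2$, and $k_0=1$ otherwise. Let $\lambda(k)=1+|\ln(k/k_0)|$. In every case,
$$\xi k\lambda(k)=O(c)\ \text{ for }1\le k\le2X,\qquad n\xi(1+\ln k_0)=O(cn^{1/\alpha}).\tag{7}$$
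Set $p'(k)=p(k)(k/k_0)^{-\xi}$ for $k\ge x$ and $p'(k)=p(k)$ for $1\le k<x$, and put the remaining mass at $0$. Let $\Gamma(k)=\sum_{j\ge k}(p'(j)-p(j))$. For $k\ge1$,
$$|p'(k)-p(k)|\le2\xi\lambda(k)p(k),\qquad|\Gamma(k)|=O\big(\xi k\lambda(k)p(k)\big).$$

*Moving degrees by one.* Let $\chi$ equal $1$ on $[0,X]$, decrease linearly to $0$ on $[X,2X]$, and vanish afterwards. Starting from $p$, move mass $\chi(k)\Gamma(k)$ from $k-1$ to $k$ for each $k\ge1$, with negative mass moving the other way. By (7), each atom gives away an $O(c)$ fraction of its mass. So for small $c$ we obtain a distribution $q\ge p/2$, coupled with $p$ so that the two values differ by at most one.

We have $q(k)=p'(k)$ for $k<X$, and $|q(k)-p'(k)|=O(\xi\lambda(k)p(k))$ for $k\ge X$. Therefore
$$n\sum_k\frac{(q(k)-p'(k))^2}{q(k)}=O\big(nX^{-\alpha}\xi^2\lambda(X)^2\big)=O(c^2),$$
and so $\mathrm{TV}(q^{\otimes n},p'^{\otimes n})=O(c)$.

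Draw $n$ independent coupled pairs $(d_v,d'_v)$, and let $V_\pm=\{v:d'_v=d_v\pm1\}$. By (7),
$$\mathbb E|V_+\cup V_-|\le n\sum_k|\Gamma(k)|=O(cn^{1/\alpha}).$$

*One hub makes all the moves.* Let $h=\lceil\sqrt c\,n^{1/\alpha}\rceil$, which exceeds $2X$, and let $z$ be the first node with $d_z\ge h$. Call the outcome *good* if $z$ exists and $|V_+\cup V_-|\le h$. For large $n$, this has probability arbitrarily close to $1$ once $c$ is small.

In the good case, obtain $d''$ from $d'$ by adding $|V_+|-|V_-|$ to coordinate $z$. Otherwise let $d''=d'$. Given $z$ and all other pairs, $d'_z=d_z$ has law $p$ conditioned on $[h,\infty)$. By (2), $\mathrm{TV}(d',d'')=O(\sqrt c)$.

In the good case, build $G$ as follows. Join $z$ to $V_-$ and to $d_z-|V_-|$ leaves outside $V_+\cup V_-$. If the residual degrees of the other nodes have odd sum, lower one unused leaf to degree $0$. Whp there are enough leaves, and Lemma 6.1, with a large constant $M$, realizes the residual degrees. Obtain $G'$ by removing the edges from $z$ to $V_-$ and adding edges from $z$ to $V_+$. Then $G$ realizes $d$, $G'$ realizes $d''$, and they are neighbors. In all other cases, let $G$ and $G'$ be arbitrary graphs that realize $d$ and $d''$ when possible.

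The conditional laws of $G$ given $d$ and of $G'$ given $d''$ define wiring rules. The law of $d''$ is within $O(\sqrt c)$ of $p'^{\otimes n}$, so a small $c$ gives the claim. ∎

**Theorem 6.1 (Optimal Rate under Arbitrary Wiring).** *Fix $\epsilon>0$ and a power law with exponent $\alpha>1$. Algorithm 3 is $\epsilon$-node-private and has error $O_P(\omega_n(\alpha))$ under every wiring rule.*

*Conversely, let $\alpha\ne\sqrt2$ and $\delta_n\to0$. There are two models, each consisting of a wiring rule and a power law that converges to the given one, such that every $(\epsilon,\delta_n)$-node-private estimator has error $\Omega(\omega_n(\alpha))$ with probability $\Omega(1)$ in one of them. For $\alpha=\sqrt2$ the same holds with $\omega_n(\alpha)/\ln n$.*

*Proof.* Privacy follows by composition, and accuracy is Lemma 6.2.

For $\alpha\ge2$, the lower bound holds without privacy. Use a single wiring rule and the exponents $\alpha$ and $\alpha+n^{-1/2}$, whose samples are contiguous by Fact 2.1.

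For $\alpha<2$, let $\pi$ and $\pi'$ be the probabilities of an error of at least $\xi/2$ in the two models of Lemma 6.3. The coupling and privacy give $1-\pi'\le e^\epsilon\pi+\frac12+\delta_n$. Hence $\max\{\pi,\pi'\}\ge\frac1{2(1+e^\epsilon)}-o(1)$. ∎
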